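\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Diversity-aware clustering: an elementary proof\\ of the tight parameterized approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In diversity-aware clustering, facilities belong to $t$ possibly intersecting groups, and $k$ centers must be chosen subject to a lower and an upper bound for every group. Thejaswi, Gadekar, Ordozgoiti and Gionis obtained parameterized approximation ratios $1+\frac2e+\epsilon$ for the $k$-median objective and $1+\frac8e+\epsilon$ for the $k$-means objective, which are tight under Gap-ETH. Their algorithm depends on a coreset theorem and on submodular maximization over a matroid.
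We give a short proof that uses neither. We keep a set of candidates for each center, shrink these sets in $k$ random steps, and round a linear program independently. One argument covers both objectives, and the only algorithmic result it imports is that linear programs can be solved in polynomial time. The factor $(\bigO(2^tk^3\epsilon^{-3}\log^2k))^k$ in the running time drops to $(\bigO(2^tk\epsilon^{-3}))^k$.
\end{abstract}

\section{Introduction}

A committee is expected to be close in opinion to the people it speaks for, and also to include members of the various groups among them. One person may count towards several groups, so the quotas cannot be filled one at a time. \emph{Diversity-aware clustering} models this task. Opinions are points of a metric space, the committee is a set of $k$ cluster centers, and each of $t$ groups prescribes a range for the number of centers it contains. Among the committees that respect all ranges, we want one that minimizes the $k$-median or $k$-means objective.

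The problem is due to Thejaswi, Ordozgoiti and Gionis~\cite{TOG21}. Tight parameterized approximations were found for lower bounds in~\cite{TGOO22}, and for lower and upper bounds by Thejaswi, Gadekar, Ordozgoiti and Gionis~\cite{TGOG24}. Both papers follow Cohen-Addad et al.~\cite{CGKLL19}. They bound the aspect ratio, compress the clients to a coreset, and guess in it a \emph{leader} near each optimal center. They then extend the metric by fictitious facilities and maximize a submodular function over a matroid. Most of the difficulty lies in the two imported theorems, on coresets~\cite{CSS21} and on submodular maximization~\cite{CCPV11}.

We replace these steps by the study of one quantity. Given a set of candidates for each center, the \emph{guarantee} of a client is the most it can pay when one candidate is opened from each set. Guarantees serve both as the weights with which we sample leaders and as the fallback costs when we round. Our contributions are the following.

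\begin{itemize}
\item If the total guarantee is noticeably more than $3$ times the optimum ($9$ times for $k$-means), then a client sampled in proportion to its guarantee has a good chance of being a new leader. The proof sums one triangle inequality (Lemma~\ref{lem:shrink}).
\item Together with a standard rounding (Lemma~\ref{lem:round}), this proves the main theorem of~\cite{TGOG24}, with a smaller running time (Theorem~\ref{thm:main}). No initial solution is computed, and the metric is never modified.
\item As a by-product, the algorithm can be made deterministic within the running time of~\cite{TGOG24} (Corollary~\ref{cor:det}).
\end{itemize}

The simplification concerns the algorithm and its analysis. Tightness is inherited from the published hardness of the unconstrained problem, as it is in~\cite{TGOG24}.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:complexity} records the lower bound, and Section~\ref{sec:algorithm} contains the algorithm with its full analysis. Sections~\ref{sec:limits} and~\ref{sec:conclusions} close the paper.

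\section{Related work}\label{sec:related}

For unconstrained $k$-median and $k$-means, Cohen-Addad et al.~\cite{CGKLL19} obtained the ratios $1+\frac2e+\epsilon$ and $1+\frac8e+\epsilon$ in fixed-parameter tractable (FPT) time and proved them tight. Manurangsi~\cite{M20} strengthened the lower bound. We keep the plan of~\cite{CGKLL19}: confine the centers to balls around leaders, so that every choice is roughly a $3$-approximation, and then recover a $1-\frac1e$ fraction of the excess. The treatment of intersecting groups by constraint patterns comes from~\cite{TGOO22,TGOG24}.

Leaders have been found without coresets before, by variants of the cost-proportional sampling of $k$-means++~\cite{AV07}. Goyal, Jaiswal and Kumar~\cite{GJK20} obtain the ratios $3+\epsilon$ and $9+\epsilon$ for constrained clustering in this way. Cohen-Addad et al.~\cite{CGLSS25} sample with respect to a local optimum. They only ask a leader to lie within about the average distance of its cluster, and we borrow this relaxation. The step of sampling a client and imposing a distance constraint on a random center appears in Abbasi et al.~\cite{ABB23}, for metrics of bounded scatter dimension.

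Two proofs of the ratio $1+\frac2e+\epsilon$ for unconstrained $k$-median are closest to ours. Dai, Li and Peng~\cite{DLP25} already avoid both coresets and submodularity. They compute a $(1+\epsilon)$-approximate solution with $\bigO(k\log n/\epsilon)$ facilities, sample clients by their cost in it, guess pivots among these facilities and clients, and round a linear program. A preprint of OpenAI~\cite{OAI26a} samples leaders adaptively against an anchor solution and dummy facilities, and, as we do, tries every prefix of the process. It amortizes the radius guesses, uses two stopping rules, and ends with submodular maximization. In return it achieves single-exponential dependence on $k$ and a more general recovery theorem. What we add is the use of guarantees as sampling weights, which removes the auxiliary solution and shortens the analysis to Lemma~\ref{lem:shrink}. Table~\ref{tab:summary} compares the ingredients.

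Recently, Inamdar~\cite{I26} obtained the tight ratios under several matroid constraints, by combining the reduction of~\cite{CGKLL19} with a new FPT algorithm for submodular maximization. A second preprint of OpenAI~\cite{OAI26b} gives the ratio $1+\frac2e+\epsilon$ for unconstrained $k$-median in polynomial time. With intersecting groups, even feasibility is NP-hard~\cite{TOG21}.

\section{Diversity-aware clustering problems}\label{sec:problem}

Let $(U,d)$ be a metric space on $n$ points, with nonempty sets of clients $C\subseteq U$ and facilities $F\subseteq U$. Put $z=1$ for $k$-median and $z=2$ for $k$-means, and write
\[
D(c,f)=d(c,f)^z,\qquad D(c,S)=\min_{f\in S}D(c,f),\qquad \cost(S)=\sum_{c\in C}D(c,S).
\]

\begin{problem}[Diversity-aware clustering]\label{prob:div}
The input also contains groups $G_1,\dots,G_t\subseteq F$, integer vectors $\vec\alpha,\vec\beta$ of length $t$, and an integer $1\le k\le|F|$. A set $S\subseteq F$ is \emph{feasible} if $|S|=k$ and $\alpha_j\le|S\cap G_j|\le\beta_j$ for every $j\in[t]$. Find a feasible set of minimum cost, or report that there is none.
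\end{problem}

The cases $z=1$ and $z=2$ are called \textsc{Div-$k$-Median} and \textsc{Div-$k$-Means}. We denote the minimum cost by $\OPT$ and the target ratio by
\[
\rho_z=1+\frac{3^z-1}{e},\qquad\text{so that}\qquad \rho_1=1+\frac2e,\quad \rho_2=1+\frac8e<4.
\]
Distances are rational, and $\poly(\cdot)$ suppresses a polynomial in their bit length. Randomized algorithms may draw from explicitly given rational distributions.

The analysis uses just one property of $D$. By the triangle inequality and the convexity of $x\mapsto x^z$, all clients $c,\ell$ and facilities $f,g$ satisfy
\begin{equation}\label{eq:triangle}
D(c,f)\le 3^{z-1}\bigl(D(c,g)+D(\ell,g)+D(\ell,f)\bigr).
\end{equation}

\section{Computational complexity}\label{sec:complexity}

Nothing in this section is new. Gap-ETH asserts that, for some $\eta>0$, no subexponential-time algorithm distinguishes satisfiable 3-CNF formulas from those in which every assignment violates an $\eta$ fraction of the clauses. Since we allow randomized algorithms, we take the hypothesis in its randomized form.

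\begin{theorem}[{Cohen-Addad et al.~\cite{CGKLL19}; in this form, Manurangsi~\cite[Corollary~2]{M20}}]\label{thm:coverage}
Assume Gap-ETH, and fix $\eta>0$ and a function $g$. Given a set system of size $N$ in which some $k$ sets cover the universe, no algorithm finds, in time $g(k)N^{o(k)}$, $k$ sets that cover at least a $1-\frac1e+\eta$ fraction of it.
\end{theorem}

\begin{proposition}\label{prop:hard}
Assume Gap-ETH. For $z\in\{1,2\}$, any $\epsilon>0$ and any function $g$, Problem~\ref{prob:div} has no $(\rho_z-\epsilon)$-approximation in time $g(k,t)\,\poly(n)$.
\end{proposition}

\begin{proof}
We use the reduction of Guha and Khuller~\cite{GK99}. Elements become clients and sets become facilities. An element is at distance $1$ from the sets containing it and at distance $3$ from the other sets. All remaining pairs of distinct points are at distance $2$. This is a metric. Take $t=1$, $G_1=F$, $\alpha_1=0$ and $\beta_1=k$.

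If $k$ sets leave a fraction $q$ of the elements uncovered, their cost is $(1+(3^z-1)q)|C|$. Hence $\OPT=|C|$, and a $(\rho_z-\epsilon)$-approximate solution has $q\le\frac1e-\frac\epsilon8$. This contradicts Theorem~\ref{thm:coverage}.
\end{proof}

The parameter $t$ cannot be dropped. With all $\alpha_j=1$ and $\beta_j=k$, feasibility is the hitting set problem, which is W[2]-hard with respect to $k$.\footnote{The function displayed in the statement of the main theorem of~\cite[Section~5.3]{TGOG24} omits the factor $2^{tk}$. The running time analysis there includes it, and the hardness of hitting set shows that the omission is a misprint. We compare with the bound derived in that analysis, noting that $\epsilon^2\log(1+\epsilon)=\Theta(\epsilon^3)$ for $\epsilon\le1$.}

\section{Parameterized approximation algorithms}\label{sec:algorithm}

It suffices to consider $0<\epsilon\le1$. Put $\delta=1/\lceil25/\epsilon\rceil$. If $\epsilon<1/n$, we can afford to try all of the at most $n^k\le\epsilon^{-k}$ solutions, so we assume that $1/\delta=\bigO(n)$.

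For the analysis, fix an optimal solution $O=(o_1,\dots,o_k)$ and assign each client to a nearest center. Let $C_i$ be the possibly empty cluster of $o_i$, let $n_i=|C_i|$, and let $P_i=\sum_{c\in C_i}D(c,o_i)$.

\para{Overview of the algorithm.}
We guess the group memberships and the approximate average cost of each optimal center (Section~\ref{sec:enum}). The memberships give an initial set of candidates for each center. We shrink these sets until every choice of candidates costs at most about $3^z\,\OPT$ (Section~\ref{sec:shrink}), and then choose by randomized rounding (Section~\ref{sec:main}).

\subsection{Enumerating constraint patterns and radii}\label{sec:enum}

The \emph{type} of a facility is the vector in $\{0,1\}^t$ that indicates the groups containing it. Let $E(\vec\gamma)$ be the set of facilities of type $\vec\gamma$.

\begin{definition}[Feasible pattern]
A sequence $(\vec\gamma_1,\dots,\vec\gamma_k)$ of types is a \emph{feasible pattern} if $\vec\alpha\le\sum_i\vec\gamma_i\le\vec\beta$ and no type $\vec\gamma$ occurs in it more than $|E(\vec\gamma)|$ times.
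\end{definition}

There are $2^{tk}$ sequences to test. The types of a feasible set, in any order, form a feasible pattern. Conversely, take a feasible pattern and any $f_i\in E(\vec\gamma_i)$ for $i\in[k]$. Replace each repeated occurrence of a facility by an unused facility of the same type, which exists by definition. The result is a feasible set that contains every $f_i$, and so costs no more. We call it a \emph{completion} of $(f_1,\dots,f_k)$.

For the radii, let $L$ be the least integer with $(1-\delta)^L\le\delta/n$; thus $L=\poly(n)$. Let $\mathcal R$ consist of all vectors $(r_1,\dots,r_k)$ with $r_i=M(1-\delta)^{j_i}$, where $M$ is one of the values $D(c,f)$ and $-1\le j_1\le\dots\le j_k\le L$ are integers.

\begin{lemma}\label{lem:radii}
We have $|\mathcal R|\le2n^3\delta^{-k-1}$. The optimal centers can be numbered so that some $r\in\mathcal R$ satisfies
\begin{equation}\label{eq:radii}
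P_i\le(1-\delta)n_ir_i\quad\text{for all }i\in[k],
\qquad\text{and}\qquad
W:=\sum_{i}n_ir_i\le(1-\delta)^{-3}\,\OPT.
\end{equation}
\end{lemma}

\begin{proof}
There are at most $n^2$ values of $M$ and $\binom{L+1+k}{k}$ sequences of exponents. The binomial theorem gives $\binom{L+1+k}{k}\delta^k(1-\delta)^{L+1}\le1$, and the minimality of $L$ gives $(1-\delta)^{L+1}\ge\delta/(2n)$. The count follows.

Take $M=\max_cD(c,O)\le\OPT$. Let $j_i\le L$ be the largest exponent for which $P_i\le(1-\delta)n_ir_i$. The exponent $-1$ qualifies, since $P_i\le n_iM$. Number the centers so that the exponents are sorted. If $j_i<L$, then $n_ir_i<(1-\delta)^{-2}P_i$ by maximality. If $j_i=L$, then $n_ir_i\le\delta Mn_i/n$. Hence $W\le((1-\delta)^{-2}+\delta)\,\OPT\le(1-\delta)^{-3}\,\OPT$.
\end{proof}

\subsection{Shrinking the candidate sets}\label{sec:shrink}

\begin{definition}[Box and guarantee]
A \emph{box} is a product $B=B_1\times\dots\times B_k$ of nonempty subsets of $F$, which may overlap. The \emph{guarantee} of a client $c$ and the \emph{total guarantee} are
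\[
u_B(c)=\min_{i\in[k]}\ \max_{f\in B_i}D(c,f),\qquad \Phi(B)=\sum_{c\in C}u_B(c).
\]
\end{definition}

Every $S\in B$ has $D(c,S)\le u_B(c)$, and guarantees do not increase when the box shrinks. Taking in~\eqref{eq:triangle} the maximum over $f\in B_i$ and then the minimum over $i$, we get
\begin{equation}\label{eq:lipschitz}
u_B(c)\le3^{z-1}\bigl(D(c,g)+D(\ell,g)+u_B(\ell)\bigr)\qquad\text{for all }c,\ell\in C,\ g\in F.
\end{equation}

\para{The shrinking step.}
Draw a client $\ell$ with probability $u_B(\ell)/\Phi(B)$ and, independently, a uniform index $i\in[k]$. Replace $B_i$ by $\{f\in B_i: D(\ell,f)\le r_i\}$. If $\Phi(B)=0$, or if the new set would be empty, leave the box as it is.

\medskip
Fix the numbering and the radii of Lemma~\ref{lem:radii}. Call a box $B$ \emph{good} if $O\in B$ and $(1-\delta)\Phi(B)\le3^zW$. Every member of a good box costs at most $(3^z+\bigO(\delta))\,\OPT$, so the next lemma already gives the ratios $3+\bigO(\epsilon)$ and $9+\bigO(\epsilon)$.

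\begin{lemma}\label{lem:shrink}
Apply $k$ shrinking steps to any box containing $O$. With probability at least $(\delta^2/(3k))^k$, one of the $k+1$ boxes encountered is good.
\end{lemma}

\begin{proof}
For a nonempty cluster $C_i$, let $K_i=\{\ell\in C:D(\ell,o_i)\le r_i\}$ be its set of leaders. By~\eqref{eq:radii} and Markov's inequality, $|K_i|\ge\delta n_i>0$. (If $r_i=0$, then $P_i=0$ and $K_i\supseteq C_i$.) Given a box $B$, let $m_i=\min_{\ell\in K_i}u_B(\ell)$, and call $i$ \emph{pending} if $m_i>r_i$. Indices of empty clusters are never pending.

Suppose that $B$ contains $O$ but is not good; in particular, $\Phi(B)>0$. For a nonempty cluster, apply~\eqref{eq:lipschitz} with $g=o_i$ and with the leader $\ell$ attaining $m_i$, and sum over $c\in C_i$:
\[
\sum_{c\in C_i}u_B(c)\le3^{z-1}(P_i+n_ir_i+n_im_i)\le3^{z-1}n_i(2r_i+m_i).
\]
The right side is at most $3^zn_ir_i$ if $i$ is not pending, and at most $3^zn_ir_i+3n_im_i$ if it is. Summing over the clusters gives $\Phi(B)\le3^zW+3\sum_{i\text{ pending}}n_im_i$. As $3^zW<(1-\delta)\Phi(B)$, we conclude that
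\begin{equation}\label{eq:mass}
\sum_{i\text{ pending}}\ \sum_{\ell\in K_i}u_B(\ell)\ \ge\ \delta\sum_{i\text{ pending}}n_im_i\ >\ \frac{\delta^2}{3}\,\Phi(B).
\end{equation}

So some index is pending, and with probability at least $p=\delta^2/(3k)$ the next step draws a pending $i$ and a client $\ell\in K_i$. In that event $o_i$ stays in $B_i$, and the guarantee of $\ell$ becomes at most $r_i$. The new box therefore contains $O$, the index $i$ is no longer pending, and no other index becomes pending.

By induction on $q$, a box that contains $O$ and has at most $q$ pending indices leads to a good box within $q$ steps with probability at least $p^q$. Take $q=k$.
\end{proof}

\subsection{FPT approximation algorithm for \textsc{Div-$k$-Median} and \textsc{Div-$k$-Means}}\label{sec:main}

To choose well within a box, we apply the classical rounding for coverage problems~\cite{GW94,AS04} at every distance threshold. We write $x^+=\max\{x,0\}$.

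\begin{lemma}\label{lem:round}
Given a box $B$, we can draw in polynomial time a random $S\in B$ with
\[
\mathbb E[\cost(S)]\le\frac1e\,\Phi(B)+\Bigl(1-\frac1e\Bigr)\min_{S^*\in B}\cost(S^*).
\]
\end{lemma}

\begin{proof}
For probability distributions $y_i$ on $B_i$, $i\in[k]$, define
\[
y_i(c,s)=\sum_{f\in B_i:\,D(c,f)\le s}y_i(f),\qquad
Y(c,s)=\sum_{i\in[k]}y_i(c,s),\qquad
\Lambda(y)=\sum_{c\in C}\int_0^{u_B(c)}\bigl(1-Y(c,s)\bigr)^+\,ds.
\]
The integrand changes only at the values $s=D(c,f)$. Thus $\Lambda$ is a nonnegative combination of $\bigO(n^2)$ positive parts of affine functions of $y$, and minimizing it is a linear program with one extra variable per term. If $y$ consists of the point masses at some $S^*\in B$, the integrand is the indicator of $s<D(c,S^*)$, so $\Lambda(y)=\cost(S^*)$. A minimizer $y$ therefore has $\Lambda(y)\le\min_{S^*\in B}\cost(S^*)$.

Draw the coordinates of $S$ independently from these $y_1,\dots,y_k$. Then
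\[
\Pr[D(c,S)>s]=\prod_{i\in[k]}\bigl(1-y_i(c,s)\bigr)\le e^{-Y(c,s)}\le\frac1e+\Bigl(1-\frac1e\Bigr)\bigl(1-Y(c,s)\bigr)^+.
\]
The last step holds by convexity when $Y(c,s)\le1$ and by monotonicity otherwise. Since $D(c,S)\le u_B(c)$ always, the integral of the left side over $[0,u_B(c)]$ is $\mathbb E[D(c,S)]$. Integrating and summing over $c$ proves the lemma.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Div-$k$-Median} ($z=1$) and \textsc{Div-$k$-Means} ($z=2$)}\label{alg:main}
\DontPrintSemicolon
\KwIn{an instance of Problem~\ref{prob:div} and an accuracy $\epsilon$}
\KwOut{a feasible set of facilities, if there is one}
$T\gets\lceil (n/\delta)(3k/\delta^2)^k\rceil$\;
\ForEach{feasible pattern $(\vec\gamma_1,\dots,\vec\gamma_k)$, vector $r\in\mathcal R$, and trial $1,\dots,T$}{
  $B\gets E(\vec\gamma_1)\times\dots\times E(\vec\gamma_k)$\;
  \For{$j=0$ \KwTo $k$}{
    draw $S\in B$ by Lemma~\ref{lem:round} and record a completion of $S$\;
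    apply a shrinking step with radii $r$ to $B$\;
  }
}
\Return{the cheapest recorded set, or ``infeasible'' if none was recorded}\;
\end{algorithm}

\begin{theorem}[Algorithm for \textsc{Div-$k$-Median}/\textsc{Div-$k$-Means}]\label{thm:main}
Let $0<\epsilon\le1$. In time $(\bigO(2^tk\epsilon^{-3}))^k\,\poly(n,t)$, a randomized algorithm returns a feasible set whenever one exists. With probability at least $1-e^{-n}$, this set is a $(1+\frac2e+\epsilon)$-approximation for \textsc{Div-$k$-Median}, respectively a $(1+\frac8e+\epsilon)$-approximation for \textsc{Div-$k$-Means}. Under Gap-ETH, neither constant can be lowered in time FPT in $k+t$.
\end{theorem}

\begin{proof}
The last claim is Proposition~\ref{prop:hard}. For the others we run Algorithm~\ref{alg:main}. By Section~\ref{sec:enum}, every recorded set is feasible, and some set is recorded if the instance is feasible.

\para{Running time analysis.}
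By Lemma~\ref{lem:radii}, there are at most $2^{tk}\cdot2n^3\delta^{-k-1}\cdot T\le(3\cdot2^tk\delta^{-3})^k\,\poly(n)$ trials. Each takes polynomial time, and $1/\delta=\bigO(1/\epsilon)$.

\para{Approximation guarantee.}
Number $O$ and choose $r$ as in Lemma~\ref{lem:radii}. Consider a trial with this $r$ and with the pattern formed by the types of $o_1,\dots,o_k$. Its initial box contains $O$, so by Lemma~\ref{lem:shrink} it rounds a good box with probability at least $(\delta^2/(3k))^k$. Condition on the first such box $B$. By~\eqref{eq:radii}, $\Phi(B)\le3^z(1-\delta)^{-4}\,\OPT$, and Lemma~\ref{lem:round} gives
\[
\mathbb E[\cost(S)]\le\Bigl(\frac{3^z}{e}(1-\delta)^{-4}+1-\frac1e\Bigr)\OPT\le(1-\delta)^{-4}\rho_z\,\OPT.
\]
By Markov's inequality, with conditional probability at least $\delta$,
\[
\cost(S)\le(1-\delta)^{-5}\rho_z\,\OPT\le(\rho_z+\epsilon)\,\OPT.
\]
Here we used $(1-\delta)^{-5}\le(1-\epsilon/5)^{-1}\le1+\epsilon/4$ and $\rho_z<4$. The completion of $S$ costs no more. Each of the $T$ independent trials thus succeeds with probability at least $\delta(\delta^2/(3k))^k\ge n/T$, and all of them fail with probability at most $e^{-n}$.
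\end{proof}

The proof of the main theorem is now complete. Appendix~\ref{app:det} derives the following supplement from inequality~\eqref{eq:mass}.

\begin{corollary}\label{cor:det}
A deterministic algorithm achieves the ratios of Theorem~\ref{thm:main} in time $(\bigO(2^tk^3\epsilon^{-3}))^k\,\poly(n,t)$.
\end{corollary}

\begin{table}[ht]
\centering\small
\caption{Ingredients of FPT proofs of the ratio $1+\frac2e+\epsilon$. The first three rows also reduce to polynomially bounded distances. Of the cited works, only~\cite{TGOG24} treats intersecting groups.}\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Proof & Auxiliary object & Locating the centers & Choosing the centers\\
\midrule
\cite{CGKLL19,TGOG24} & coreset & enumeration of leaders & submodular maximization\\
\cite{DLP25} & bicriteria solution & sampling, guessed pivots & LP rounding\\
\cite{OAI26a} & anchor and dummies & sampling, amortized radii & submodular maximization\\
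This paper & none & $k$ shrinking steps & LP rounding\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations, future work and open problems}\label{sec:limits}

\para{Limitations.}
The number of trials is too large for practical use unless $k$ and $t$ are very small. The lower bound still rests on Theorem~\ref{thm:coverage}, whose proof we do not simplify.

\para{Future directions.}
The groups enter only through the initial box and the completion step. The argument should therefore carry over to other constraints on centers whose feasible sets are covered by few boxes.

\para{Open problems.}
The factor $k^k$ in Theorem~\ref{thm:main} comes only from the uniform choice of an index in the shrinking step. For unconstrained $k$-median it can be avoided~\cite{OAI26a}. Is there an equally short proof of the bound $(2^t/\epsilon)^{\bigO(k)}\poly(n,t)$ for Problem~\ref{prob:div}?

\section{Conclusions}\label{sec:conclusions}

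The tight parameterized approximations for diversity-aware $k$-median and $k$-means follow from a dichotomy for boxes that contain an optimal solution. If the total guarantee is large, sampling by guarantee has a good chance of finding a new leader, and at most $k$ leaders are needed. If it is small, independent rounding attains the ratios $1+\frac2e+\epsilon$ and $1+\frac8e+\epsilon$.

\appendix

\section{Proof of Corollary~\ref{cor:det}}\label{app:det}

\para{Rounding.}
In Lemma~\ref{lem:round}, the expected cost equals $\sum_c\int_0^{u_B(c)}\prod_i(1-y_i(c,s))\,ds$. This is computable in polynomial time and is affine in each $y_i$. We can therefore replace $y_1,\dots,y_k$ in turn by point masses without increasing it.

\para{Shrinking.}
Let $p=\delta^2/(3k)$, and consider radii $r$ and a box $B$ with $\Phi(B)>0$. For a fixed index $i$, say that a client $\ell$ \emph{hits} a facility $f$ if $D(\ell,f)\le r_i$. Call $f$ \emph{$i$-heavy} if the clients hitting it have total guarantee at least $p\,\Phi(B)$. By averaging, for any set of $i$-heavy facilities, some client hits at least a $p$ fraction of them. Choosing such clients greedily, we obtain a set $H_i$ of at most $1+p^{-1}\ln n$ clients that hits every $i$-heavy facility.

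For each feasible pattern and each $r\in\mathcal R$, start from the initial box of Algorithm~\ref{alg:main}. Instead of drawing $(i,\ell)$, branch over all $i\in[k]$ and $\ell\in H_i$, recomputing the sets $H_i$ at each node. Stop at depth $k$ or when $\Phi(B)=0$. Round every box of the search tree, and return the cheapest completion.

\para{Correctness.}
Take the pattern and the radii of $O$. If a box contains $O$ and is not good, then by~\eqref{eq:mass} some pending $i$ has $\sum_{\ell\in K_i}u_B(\ell)\ge p\,\Phi(B)$. So $o_i$ is $i$-heavy, and $H_i$ contains some $\ell\in K_i$. As in Lemma~\ref{lem:shrink}, the branch $(i,\ell)$ keeps $O$ and reduces the number of pending indices. Hence the tree contains a good box, whose rounding costs at most $(1-\delta)^{-4}\rho_z\,\OPT\le(\rho_z+\epsilon)\,\OPT$.

\para{Running time.}
A node has at most $3k^2\delta^{-2}(1+\ln n)$ children. Since $x^k\le k!\,e^x$ for $x\ge0$, we have $(1+\ln n)^k\le k^k\,en$, so each tree has at most $(3k^3\delta^{-2})^k\poly(n)$ nodes. There are at most $2^{tk}\cdot2n^3\delta^{-k-1}$ trees, which gives the stated bound. \qed

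\end{document}
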